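# A Monotonicity Proof of the Error Estimates for Streamline Diffusion Approximation of a Constrained Optimal Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorems of Yan and Zhou on the streamline diffusion scheme for a control constrained, convection dominated optimal control problem. The cost is convex, uniformly so in the control, and has Lipschitz derivatives. For a small stabilization parameter, a constant change of test functions makes the whole optimality system strongly monotone. This one inequality gives unique solvability, the residual a posteriori bound, and the a priori bound $O(h_U+h^{3/2}+h\epsilon^{1/2})$. The last requires the state and co-state in $H^2$, and the control and its multiplier in $H^1$. The condition on the multiplier is used, but not stated, in the original work. We show that it cannot be dropped, and that without it $h_U$ loses at most the square root of a logarithm.

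## 1. Introduction

Control problems in which transport dominates diffusion call for stabilized discretizations. This paper concerns the model problem

$$\min_{u\in K}\{g(y)+j(u)\} \tag{1.1}$$

subject to

$$-\epsilon\Delta y+\vec b\cdot\nabla y+ay=f+Bu\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega, \tag{1.2}$$

where $K=\{v\in L^2(\Omega_U):v\ge0\}$.

The streamline diffusion (SUPG) method [5] was analyzed for unconstrained control by Collis and Heinkenschloss [7]. Control constraints were treated with symmetric stabilizations in [2, 12]. Yan and Zhou [19] applied SUPG separately to the state and co-state equations of (1.1)–(1.2), so their scheme is not derived from a discrete minimization problem. They proved unique solvability, an a priori estimate and an a posteriori estimate [19, Theorems 3.1, 4.2, 5.5]. Their three arguments pass through several auxiliary states and co-states, quoted SUPG error estimates, and two dual problems.

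We prove the a priori estimate, which we regard as the main theorem, and both companion theorems from a single inequality, Lemma 3.1. No auxiliary or dual problem is introduced, and no result on SUPG is quoted. Besides elementary Hilbert space theory, these proofs use only standard interpolation estimates.

Mixing the test functions of the state and co-state equations is an existing idea. Brenner, Liu and Sung [4] use it for unconstrained quadratic problems, and [16, 3] carry it over to convection dominated discontinuous Galerkin schemes. The closest work is that of Gaspoz, Kreuzer, Veeser and Wollner [9, 10]. For quadratic costs they eliminate the constrained control, and obtain solvability and both kinds of estimates from a generalized coercivity of the reduced system. Their test functions involve inverse state operators, and their error bounds involve the condition number of the state equation.

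Here the control is kept as an unknown and the test functions are mixed by a constant $2\times2$ matrix. This admits nonquadratic costs and gives a monotonicity constant independent of $\epsilon$. The terms that spoil the optimization structure become a perturbation of size $\delta^{1/2}$, where $\delta$ is the stabilization parameter.

One hypothesis needs comment. The proof of the a priori estimate in [19] uses $j'(u)+B^*p\in H^1(\Omega_U)$ in its formula (4.12), although the statement omits this condition. We list it in Theorem 4.2, and Example 6.2 shows that the estimate is false without it.

Section 2 fixes the scheme, and Section 3 proves monotonicity and solvability. Sections 4 and 5 deduce the two error estimates. Section 6, which those proofs do not need, examines the omitted hypothesis. Section 7 contains closing comments.

## 2. The streamline diffusion finite element scheme

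Let $\Omega,\Omega_U\subset\mathbb R^2$ be bounded Lipschitz polygons, $Y=H_0^1(\Omega)$ and $U=L^2(\Omega_U)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, add a subscript for those of $U$, and write $|\cdot|_m$ for the $H^m$ seminorm.

The following assumptions hold throughout. The coefficients $0<\epsilon\le1$, $a>0$ and $\vec b$ are constant, $f\in L^2(\Omega)$, and $B:U\to L^2(\Omega)$ is bounded and linear. The functional $g$ is convex, $g'$ is Lipschitz on $L^2(\Omega)$, $j'$ is Lipschitz on $U$, and for some $\alpha>0$,

$$(j'(v)-j'(\tilde v),v-\tilde v)_U\ge\alpha\|v-\tilde v\|_U^2\qquad\forall v,\tilde v\in U. \tag{2.1}$$

Put $D=\vec b\cdot\nabla$, so that $(Dw,q)=-(w,Dq)$ for $w,q\in Y$. For a bounded measurable function $\delta\ge0$ and $z=(y,p,u)\in X=Y\times Y\times U$, define

$$
\begin{aligned}
R^s_\delta(z;w)&=\epsilon(\nabla y,\nabla w)+(Dy+ay-f-Bu,\ w+\delta Dw),\\
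R^a_\delta(z;q)&=\epsilon(\nabla p,\nabla q)+(-Dp+ap-g'(y),\ q-\delta Dq),\\
\lambda(z)&=j'(u)+B^*p.
\end{aligned}
$$

The optimality system of (1.1)–(1.2) (see [14]) asks for $z\in Y\times Y\times K$ with

$$R^s_0(z;w)=R^a_0(z;w)=0\quad\forall w\in Y,\qquad(\lambda(z),v-u)_U\ge0\quad\forall v\in K. \tag{2.2}$$

At its solution, $\lambda=\lambda(z)$ is the multiplier of the constraint.

Let $T^h$ and $T^h_U$ be shape regular triangulations of $\Omega$ and $\Omega_U$, with largest diameters $h$ and $h_U$. Let $Y^h\subset Y$ consist of the continuous piecewise linear functions and $U^h\subset U$ of the piecewise constants. Set $K^h=U^h\cap K$ and $Z^h=Y^h\times Y^h\times K^h$. The scheme of [19] asks for $z_h=(y_h,p_h,u_h)\in Z^h$ with

$$R^s_\delta(z_h;w)=R^a_\delta(z_h;w)=0\quad\forall w\in Y^h,\qquad(\lambda(z_h),v-u_h)_U\ge0\quad\forall v\in K^h. \tag{2.3}$$

On an element $\tau$ of diameter $h_\tau$, the parameter in [19, (2.14)] is a fixed positive multiple of $h_\tau^2/\epsilon$ if $|\vec b|h_\tau\le2\epsilon$, and of $h_\tau$ otherwise. For $\vec b\ne0$ this gives

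$$c\,\frac{h_\tau^2}{h_\tau+\epsilon}\le\delta|_\tau\le C\,\frac{h_\tau^2}{h_\tau+\epsilon}. \tag{2.4}$$

For $\vec b=0$ the parameter has no effect, and we may choose it to satisfy (2.4).

Finally, set

$$A_\delta(w,q)=\epsilon(\nabla w,\nabla q)+(Dw+aw,q)+(\delta Dw,Dq),$$

$$\|w\|_\delta^2=A_\delta(w,w)=\epsilon\|\nabla w\|^2+a\|w\|^2+\|\delta^{1/2}Dw\|^2,$$

$$|||(w,q,v)|||_\delta^2=\|w\|_\delta^2+\|q\|_\delta^2+\|v\|_U^2.$$

Thus $\|\cdot\|_\delta$ is the norm $\|\cdot\|_{SD}$ of [19], and $\|\cdot\|_0$ is the energy norm. Unless a further dependence is stated, $c$ and $C$ are positive constants independent of $\epsilon$, $h$, $h_U$ and the solutions.

## 3. Existence and uniqueness of the discrete solution

Let $L$ bound both $\|B\|$ and the Lipschitz constant of $g'$. Put

$$N=1+\frac{L^2}{a}+\frac{L^2}{a^2},\qquad t=\frac{\min\{\alpha,1\}}{4N},\qquad\kappa=\frac{t^2}{4},$$

and combine the three conditions into one form:

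$$M_\delta(z;(w,q,v))=R^s_\delta(z;q+tw)+R^a_\delta(z;t^2q-w)+(\lambda(z),v)_U. \tag{3.1}$$

**Lemma 3.1.** *There is $\delta_0>0$, depending only on $a$, $\alpha$ and $L$, such that for $0\le\delta\le\delta_0$,*

$$M_\delta(z;z-\tilde z)-M_\delta(\tilde z;z-\tilde z)\ge\kappa\,|||z-\tilde z|||_\delta^2\qquad\forall z,\tilde z\in X. \tag{3.2}$$

*Proof.* Write $e=z-\tilde z=(e_y,e_p,e_u)$ and $G=g'(y)-g'(\tilde y)$. Since $D$ is skew,

$$
\begin{aligned}
R^s_\delta(z;w)-R^s_\delta(\tilde z;w)&=A_\delta(e_y,w)-(Be_u,w)+(ae_y-Be_u,\delta Dw),\\
R^a_\delta(z;q)-R^a_\delta(\tilde z;q)&=A_\delta(q,e_p)-(G,q)-(ae_p-G,\delta Dq).
\end{aligned}\tag{3.3}
$$

The left side of (3.2) is the sum of these two lines, with $w=e_p+te_y$ and $q=t^2e_p-e_y$, and of

$$(j'(u)-j'(\tilde u),e_u)_U+(Be_u,e_p).$$

In this sum the terms $A_\delta(e_y,e_p)$ cancel, and so do the terms $(Be_u,e_p)$. What remains is

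$$(j'(u)-j'(\tilde u),e_u)_U+(G,e_y)+t\big[\|e_y\|_\delta^2-(Be_u,e_y)\big]+t^2\big[\|e_p\|_\delta^2-(G,e_p)\big]+Q, \tag{3.4}$$

where $Q$ collects the last term of each line of (3.3). Because $\|\delta Dw\|\le\delta_0^{1/2}\|w\|_\delta$, we have

$$|Q|\le C_0\delta_0^{1/2}|||e|||_\delta^2,\qquad C_0=C_0(a,L)>0.$$

Convexity gives $(G,e_y)\ge0$, and Young's inequality gives

$$(Be_u,e_y)\le\tfrac12\|e_y\|_\delta^2+N\|e_u\|_U^2,\qquad(G,e_p)\le\tfrac12\|e_p\|_\delta^2+N\|e_y\|_\delta^2.$$

By (2.1), the terms of (3.4) other than $Q$ therefore add up to at least

$$(\alpha-tN)\|e_u\|_U^2+\Big(\frac t2-t^2N\Big)\|e_y\|_\delta^2+\frac{t^2}2\|e_p\|_\delta^2\ \ge\ 2\kappa\,|||e|||_\delta^2.$$

Take $\delta_0=(\kappa/C_0)^2$. $\square$

**Theorem 3.2.** *If $0\le\delta\le\delta_0$, the scheme (2.3) has exactly one solution.*

*Proof.* The substitution $(w,q)\mapsto(q+tw,\ t^2q-w)$ has determinant $1+t^3$, so it is a bijection of $Y^h\times Y^h$. Varying the first two components of $\zeta$ and the third separately shows that, for $z_h\in Z^h$, (2.3) is equivalent to

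$$M_\delta(z_h;\zeta-z_h)\ge0\qquad\forall\zeta\in Z^h. \tag{3.5}$$

We finish with the classical projection argument of [15]. Give $Y^h\times Y^h\times U^h$ the Hilbert norm $|||\cdot|||_\delta$. Let $F(z)$ represent $M_\delta(z;\cdot)$ in this finite dimensional space, and let $\Pi$ be the projection onto the closed convex set $Z^h$. The map $F$ is Lipschitz, say with constant $\Lambda$.

For $\rho>0$, the solutions of (3.5) are the fixed points of $z\mapsto\Pi(z-\rho F(z))$. By (3.2), this map multiplies squared distances by at most $1-2\rho\kappa+\rho^2\Lambda^2$. It is a contraction for small $\rho$. $\square$

## 4. A priori error estimates

We compare $z_h$ directly with an interpolant of $z$, following Falk's argument for variational inequalities [8]. The convection term is handled in the way usual for streamline diffusion methods [17].

Two standard estimates are needed [6]. For the nodal interpolant $w_I$ of $w\in H^2(\Omega)$ and the elementwise mean $\pi v$ of $v\in H^1(\Omega_U)$,

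$$\|w-w_I\|_{L^2(\tau)}+h_\tau|w-w_I|_{1,\tau}\le Ch_\tau^2|w|_{2,\tau},\qquad\|v-\pi v\|_U\le Ch_U|v|_1. \tag{4.1}$$

**Lemma 4.1.** *Let $z$ and $z_h$ solve (2.2) and (2.3), where $\delta\le\delta_0$ satisfies (2.4). Assume $y,p\in H^2(\Omega)$, and put $E=h(h+\epsilon)^{1/2}(|y|_2+|p|_2)$. Then for every $u_I\in K^h$,*

$$|||z-z_h|||_\delta^2\le C\big(E^2+\|u-u_I\|_U^2+(\lambda,u_I-u)_U\big). \tag{4.2}$$

*Proof.* Let $z_I=(y_I,p_I,u_I)\in Z^h$ and $E_I=E+\|u-u_I\|_U$. For $\xi=y_I-y$ or $\xi=p_I-p$, (4.1) and (2.4) give

$$\|\xi\|_\delta^2+\|\delta^{-1/2}\xi\|^2\le C\sum_\tau h_\tau^2(h_\tau+\epsilon)\big(|y|_{2,\tau}^2+|p|_{2,\tau}^2\big)\le CE^2.$$

In particular $|||z-z_I|||_\delta\le CE_I$. Since $|(D\xi,w)|=|(\xi,Dw)|\le\|\delta^{-1/2}\xi\|\,\|w\|_\delta$, we also have

$$|A_\delta(\xi,w)|+|A_\delta(w,\xi)|\le CE\|w\|_\delta\qquad\forall w\in Y.$$

The exact state and co-state satisfy their equations almost everywhere, so

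$$R^s_\delta(z;w)=(\epsilon\Delta y,\delta Dw),\qquad R^a_\delta(z;w)=-(\epsilon\Delta p,\delta Dw).$$

Both are bounded in modulus by $CE\|w\|_\delta$, because $\epsilon^2\delta\le C\epsilon h^2$. Applying (3.3) to the pair $z_I,z$, and using the Lipschitz assumptions, we obtain

$$|R^s_\delta(z_I;w)|+|R^a_\delta(z_I;w)|\le CE_I\|w\|_\delta,\qquad\|\lambda(z_I)-\lambda\|_U\le CE_I. \tag{4.3}$$

Now let $e=z_I-z_h$. By (3.2), (3.5) and (4.3), in this order,

$$\kappa|||e|||_\delta^2\le M_\delta(z_I;e)-M_\delta(z_h;e)\le M_\delta(z_I;e)\le CE_I|||e|||_\delta+(\lambda,u_I-u_h)_U.$$

Taking $v=u_h$ in (2.2) shows that the last term is at most $(\lambda,u_I-u)_U$, which is nonnegative. Young's inequality and the triangle inequality give (4.2). $\square$

**Theorem 4.2.** *Let $z$ and $z_h$ solve (2.2) and (2.3), where $\delta\le\delta_0$ satisfies (2.4). Assume $y,p\in H^2(\Omega)$ and $u,\lambda\in H^1(\Omega_U)$. Then*

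$$\|y-y_h\|_\delta+\|p-p_h\|_\delta+\|u-u_h\|_U\le C\big(h_U+h^{3/2}+h\epsilon^{1/2}\big), \tag{4.4}$$

*where $C$ depends on $\epsilon$ and the solution only through $|y|_2$, $|p|_2$, $|u|_1$ and $|\lambda|_1$.*

*Proof.* Take $u_I=\pi u\in K^h$ in (4.2). By (4.1), $\|u-\pi u\|_U\le Ch_U|u|_1$ and

$$(\lambda,\pi u-u)_U=(\lambda-\pi\lambda,\pi u-u)_U\le Ch_U^2|\lambda|_1|u|_1.\qquad\square$$

**Remark 4.3.** In [19], the exact state $y(u_h)$ with source $f+Bu_h$ and the exact co-state $p(y_h)$ with source $g'(y_h)$ are also assumed to lie in $H^2$, and their norms enter the constant. Theorem 4.2 needs neither assumption.

Smallness of $\delta$ is also the condition under which [19] constructs $z_h$, and coarser meshes add nothing. If $\max\delta>\delta_0$, then $h\ge c$, so (4.4) only asserts that $z_h$ is bounded. The two $H^2$ norms just mentioned bound $\|f+Bu_h\|$ and $\|g'(y_h)\|$. Whenever the SUPG forms are coercive, as they are for constant $\delta$ or for $a\delta\le1$, testing (2.3) with $y_h$ and $p_h$ bounds these functions. Taking $v=0$ then gives $\alpha\|u_h\|_U\le\|j'(0)+B^*p_h\|_U$.

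## 5. A posteriori error estimates

For a solution $z_h$ of (2.3), put

$$r^s=Dy_h+ay_h-f-Bu_h,\qquad r^a=-Dp_h+ap_h-g'(y_h),\qquad\lambda_h=\lambda(z_h),$$

and $\Omega^0=\{x\in\Omega_U:u_h(x)=0,\ \lambda_h(x)>0\}$. Let $l$ run over the interior edges of $T^h$, with length $h_l$, unit normal $\vec n$ and jump $[\cdot]$. Define

$$\eta_1^2=\int_{\Omega_U\setminus\Omega^0}\lambda_h^2,\qquad\eta_2^2=\sum_\tau\frac{h_\tau^2}{\epsilon}\int_\tau(r^s)^2,\qquad\eta_3^2=\sum_l\frac{h_l}{\epsilon}\int_l[\epsilon\nabla y_h\cdot\vec n]^2.$$

Define $\eta_4,\eta_5$ like $\eta_2,\eta_3$, with $r^a,p_h$ in place of $r^s,y_h$. For the integral functionals $j$ considered in [19, Section 5], we have $\lambda_h=j'(0)+B^*p_h$ where $u_h=0$. These are therefore the same five indicators as in [19].

We use the Scott–Zhang estimate [18], combined with the scaled trace inequality: for each $w\in Y$ there is $w_h\in Y^h$ with

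$$|w_h|_1^2+\sum_\tau h_\tau^{-2}\|w-w_h\|_{L^2(\tau)}^2+\sum_lh_l^{-1}\|w-w_h\|_{L^2(l)}^2\le C|w|_1^2. \tag{5.1}$$

**Theorem 5.1.** *Let $z$ solve (2.2), and let $z_h$ be any solution of (2.3) with $0\le\delta|_\tau\le Ch_\tau$. Then*

$$|||z-z_h|||_0^2\le C\sum_{i=1}^5\eta_i^2. \tag{5.2}$$

*In particular, $\|y-y_h\|^2+\|p-p_h\|^2+\|u-u_h\|_U^2$ obeys the same bound.*

*Proof.* Take $w\in Y$ and $w_h$ as in (5.1). Subtracting $R^s_\delta(z_h;w_h)=0$ and integrating by parts on each element gives, with the jumps suitably oriented,

$$R^s_0(z_h;w)=\sum_l\int_l[\epsilon\nabla y_h\cdot\vec n](w-w_h)+(r^s,\ w-w_h-\delta Dw_h).$$

The same identity holds for $R^a_0$, with $p_h$, $r^a$ and $+\delta Dw_h$. By (5.1) and $\epsilon^{1/2}|w|_1\le\|w\|_0$,

$$|R^s_0(z_h;w)|+|R^a_0(z_h;w)|\le C(\eta_2+\eta_3+\eta_4+\eta_5)\|w\|_0.$$

On $\Omega^0$ we have $\lambda_h(u_h-u)=-\lambda_hu\le0$. Hence $(\lambda_h,u_h-u)_U\le\eta_1\|u_h-u\|_U$.

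Let $e=z_h-z$. By (2.2), $M_0(z;e)\ge0$. Lemma 3.1 with parameter zero now gives

$$\kappa|||e|||_0^2\le M_0(z_h;e)\le C\Big(\sum_{i=1}^5\eta_i\Big)|||e|||_0.\qquad\square$$

This contains [19, Theorem 5.5], which bounds the $L^2$ errors, and it does not require $\Omega$ to be convex. For quadratic costs, energy norm bounds of this kind are already known [1, 10, 13].

## 6. The regularity of the multiplier

We first show what survives of (4.4) under the regularity literally stated in [19]. We use the Sobolev–Poincaré inequality on a shape regular triangle [11, Lemmas 7.12 and 7.16]:

$$\|v-\pi v\|_{L^r(\tau)}\le Cr^{1/2}|\tau|^{1/r}|v|_{1,\tau},\qquad v\in H^1(\tau),\quad2\le r<\infty, \tag{6.1}$$

with $C$ independent of $r$.

**Proposition 6.1.** *Assume the hypotheses of Theorem 4.2 except $\lambda\in H^1(\Omega_U)$. Then (4.4) holds with $h_U$ replaced by $h_U(2+|\ln h_U|)^{1/2}$, and with $C$ depending on $\|u\|_U\|\lambda\|_U$ in place of $|\lambda|_1$.*

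*Proof.* By (2.2), $\lambda\ge0$ and $\lambda u=0$. Put $r=2+|\ln h_U|$. For $\tau\in T_U^h$, let $\bar u$ be the mean of $u$ on $\tau$, and let $\theta$ be the fraction of $\tau$ on which $u=0$.

If $\theta\le h_U^4$, set $u_I=\bar u$ on $\tau$. Then

$$\int_\tau\lambda(u_I-u)=\bar u\int_{\tau\cap\{u=0\}}\lambda\le h_U^2\|u\|_{L^2(\tau)}\|\lambda\|_{L^2(\tau)}.$$

If $\theta>h_U^4$, set $u_I=0$ on $\tau$, so that the integral on the left vanishes. Restricting the left side of (6.1) to $\{u=0\}$ gives $\bar u\le Cr^{1/2}\theta^{-1/r}|u|_{1,\tau}$, and $\theta^{-1/r}\le\exp(4)$.

In both cases $\|u-u_I\|_{L^2(\tau)}\le Cr^{1/2}h_U|u|_{1,\tau}$. Sum over $\tau$ and apply Lemma 4.1. $\square$

**Example 6.2.** Fix $0<\beta<1/2$. Let $\Omega=\Omega_U=(0,1/4)^2$, $B=0$, $f=0$ and $g=0$. With $\ell(x)=\log_2(1/|x|)$, define

$$u=\ell^\beta\max\{0,\cos(2\pi\log_2\ell)\},\qquad\lambda=|x|^{-2/3}\mathbf 1_{\{u=0\}},\qquad j(v)=\tfrac12\|v-u+\lambda\|_U^2.$$

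Then $\lambda\in L^2$, and $u\in H^1$ because $|\nabla u|\le C\ell^{\beta-1}/|x|$. The solution of (2.2) is $(0,0,u)$. All states and co-states vanish, including $y(u_h)$ and $p(y_h)$, so every stated hypothesis of [19, Theorem 4.2] holds. On each element, $u_h$ is the positive part of the mean of $u-\lambda$.

For both meshes take the uniform triangulation containing $\tau=\{0<x_2<x_1<s\}$, where $s=2^{-2^k}$ and $k$ is a large integer. At $|x|=s^\sigma$ we have $\log_2\ell=k+\log_2\sigma$. Hence $u=0$ for $s^{3/2}\le|x|\le s^{5/4}$. Since also $u\le C|x|^{-1/6}$,

$$\int_\tau\lambda\ge cs^{5/3},\qquad\int_\tau u\le Cs^{11/6}.$$

Thus $u_h=0$ on $\tau$ for large $k$. On $\tau\cap\{|x|\ge s/2\}$ we have $\ell=2^k+O(1)$, and so $u\ge2^{k\beta}/2$. Therefore

$$\|u-u_h\|_U\ge c\,h_U|\ln h_U|^\beta,$$

while the right side of (4.4) is $O(h_U)$. So (4.4) fails without a further hypothesis. Since $\beta<1/2$ is arbitrary, the exponent $1/2$ in Proposition 6.1 cannot be lowered.

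## 7. Discussions

The three theorems are three uses of (3.2). Applied to two discrete triples, it gives unique solvability. Applied to the discrete solution and an interpolant, it gives the a priori estimate. Applied with parameter zero to the discrete and exact solutions, it gives the a posteriori estimate.

The existence proof in [19] relies on the identity (3.12) there, which says that the two stabilized bilinear forms are adjoint. That identity holds for constant $\delta$, but in general not for $\delta|_\tau=h_\tau$. Lemma 3.1 does not use it, so nonuniform meshes are covered.

As in [19], the Sobolev norms in the a priori constant may grow as $\epsilon\to0$ when layers are present, and the a posteriori estimate is an upper bound only.
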